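# Safe Bayesian Optimization with Uncertain Correlation Matrices Is Computationally Hard in Linear Models of Co-Regionalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe multi-task Bayesian optimization has to infer how a simulator is correlated with the real system. In a linear model of co-regionalization with $H$ uncertain correlation matrices, this inference is expensive. We prove that no algorithm can avoid the expense, assuming that learning with errors is hard. We construct correctly specified models with one simulator and Lewandowski–Kurowicka–Joe hyper-priors in which polynomially many safe evaluations suffice to find the global optimum. Nevertheless, every polynomial-time algorithm must violate the safety constraint $\Omega(H)$ times to attain even half of the optimal value. The same problems are solvable in polynomial time if the correlations are known or the constraint is dropped. We also give a general algorithm that explores as far as any sufficiently safe competitor. Its running time is exponential in $H$, and the exponent is optimal up to logarithmic factors under the exponential form of the assumption.

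**Keywords:** Gaussian Processes, Bayesian Optimization, Safe Exploration, Co-Regionalization, Computational Complexity

## 1. Introduction

Tuning a controller on a physical plant is costly, and a poor choice of parameters can damage the plant. Safe Bayesian optimization (BO) addresses both problems. It models the cost by a Gaussian process (GP) and runs an experiment only where the model predicts that a threshold will be respected, see Sui et al. (2015) and Berkenkamp et al. (2016). If the kernel is known, these predictions require only linear algebra.

A simulator can be included as a second task of the GP, see Swersky et al. (2013). It may be evaluated anywhere, so it can certify regions that are disconnected from the initial safe set. Its correlation with the plant is, however, rarely known. Building on Capone et al. (2022), Lübsen and Eichler (2025) handle this uncertainty in the intrinsic co-regionalization model (ICM). They estimate a credible set of correlation matrices by Markov chain Monte Carlo (MCMC) sampling and enlarge the error bound so that it holds on the whole set. Lübsen and Eichler (2026) extend the approach to the linear model of co-regionalization (LMC), in which each feature has its own matrix. They name the cost of computing the credible set and the scaling factor as the main limitation.

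This raises the question of whether the cost belongs to the method or to the problem. An optimizer chooses its own experiments, and it does not have to compute a posterior or estimate any matrix. One might therefore expect that a better sampler, a convex relaxation or a well-designed identification phase makes safe BO efficient for every LMC.

Earlier work does not decide this question. Hvarfner et al. (2026) show that task correlations are statistically difficult to infer from small samples. Zwiernik et al. (2017) show that the likelihood of a linear covariance model is easy to optimize once there are enough complete observations. Computational obstructions are known for data missing not at random (Verchand et al., 2026) and for posterior sampling under a specially constructed prior (Gupta et al., 2024), but there the learner does not choose the data. The closest results for learners that do choose it concern reinforcement learning (Kane et al., 2022; Golowich et al., 2024). To our knowledge, no computational lower bound was known for safe BO with uncertain correlations.

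In this paper, we show that the cost belongs to the problem. Theorem 6 gives LMCs on which an algorithm with unlimited computation finds the optimum without a violation, while every efficient algorithm needs a number of violations proportional to the number of features. The result holds on average over a correctly specified model, even if the correlations are independent and uniformly distributed. Proposition 2 gives a nearly matching upper bound on the running time. Section 4 transfers the lower bound to squared exponential kernels and to MCMC sampling.

The proof borrows two tools from cryptography. The first is the replacement of a random matrix by an indistinguishable lossy one (Peikert and Waters, 2008; Goldwasser et al., 2010; Micciancio and Peikert, 2013). The second is linear secret sharing (Shamir, 1979; Blakley and Meadows, 1984). The new element is that a safety constraint can force an optimizer to learn the magnitudes of the correlations without their signs. This turns a continuous hyper-prior into a combinatorial problem.

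## 2. Preliminaries

### 2.1 The Linear Model of Co-Regionalization

Let $\mathcal X$ be a finite set of inputs. The main task $f_1$ and the simulator $f_2$ form a zero-mean GP $\boldsymbol f=(f_1,f_2)$ with the LMC kernel (Álvarez et al., 2012)

$$
K(x,x')=\sum_{i=1}^{H}\begin{bmatrix}1&r_i\\ r_i&1\end{bmatrix}k_i(x,x')+\sum_{i>H}\Sigma_i\,k_i(x,x').
$$

The base kernels $k_i$ and the finitely many matrices $\Sigma_i$ with $i>H$ are known. The correlations $r_1,\dots,r_H$ are independent and follow the Lewandowski–Kurowicka–Joe (LKJ) distribution, whose density on $(-1,1)$ is proportional to $(1-r^2)^{\eta-1}$ (Lewandowski et al., 2009). The parameter $\eta>0$ is any fixed rational number. The value $\eta=1$ gives the uniform distribution, and Lübsen and Eichler (2026) use $\eta=0.1$.

We write $r_i=s_im_i$ with $m_i=|r_i|$. The sign vector $s$ is uniform on $\{\pm1\}^H$ and independent of the magnitudes $m$.

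A *pair of feature $i$* is a centered Gaussian vector $(a,b)$ with unit variances and correlation $r_i$. Suppose that independent pairs of feature $i$ enter $(f_1(x),f_2(x))$ with known scalar coefficients, collected in a vector $\varphi_i(x)$. Their contribution is then the $i$th term of the kernel, with $k_i(x,x')=\langle\varphi_i(x),\varphi_i(x')\rangle$.

### 2.2 Safe Algorithms

An *instance* consists of $\mathcal X$, the Gram matrices of the base kernels, the known matrices and a threshold $T$. An algorithm receives the instance and aims to minimize $f_1$. It sequentially chooses an input and a task, and observes the corresponding value with independent $\mathcal N(0,1)$ noise.

A *violation* is an input $x$ with $f_1(x)>T$ at which the main task is evaluated. The simulator is unconstrained. The *risk* of an algorithm is the probability of at least one violation. Unless stated otherwise, probabilities include the draw of $r$ and $\boldsymbol f$.

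Algorithms may be randomized. Real numbers are passed with polynomially many bits, and we suppress the exponentially small effects of rounding.

### 2.3 Learning with Errors

The lower bound uses the learning with errors (LWE) problem of Regev (2009). Fix an integer $\nu\ge2$, and let $q$ be the least prime with $q\ge\ell^{\nu}$. Let $\chi$ be the distribution on $\mathbb Z$ whose mass at $y$ is proportional to $\exp(-\pi y^2/(4\ell))$. For $J$ polynomial in $\ell$, the problem is to distinguish

$$
(U,\;Uw+e \bmod q)\qquad\text{from}\qquad (U,\;y),
$$

where $U\in\mathbb Z_q^{J\times\ell}$, $w\in\mathbb Z_q^\ell$ and $y\in\mathbb Z_q^J$ are uniform and $e\sim\chi^J$.

**Assumption 1.** For every fixed $\nu$, the distinguishing advantage is $\ell^{-\omega(1)}$ for all circuits of

- (a) polynomial size, or
- (b) size $2^{o(\ell)}$.

Form (a) is the standard assumption of lattice-based cryptography. Form (b) is its exponential version and is consistent with the best known attacks.

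We also use two facts. First, the data processing inequality gives, for all laws $\mathbb P,\mathbb Q$ and every event $B$,

$$
\mathbb P(B)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln 2}{\ln(1/\mathbb Q(B))}. \tag{1}
$$

Second, there is an absolute constant $C_0\ge1$ such that $C_0D$ or more independent uniform vectors $g_i\in\{\pm1\}^D$ satisfy

$$
\mathbb P\Big\{\sum_i g_ig_i^\top\succeq I\Big\}\ge1-2e^{-D}, \tag{2}
$$

see Vershynin (2018, Theorem 4.6.1).

## 3. The Complexity of Safe Bayesian Optimization for LMCs

### 3.1 Safe Exploration in Exponential Time

We first show what unlimited computation can achieve. The algorithm expands the safe set greedily, as in Sui et al. (2015), using the posterior averaged over $r$. Let $\bar k=\max\{1,\max_x\sum_{i\le H}k_i(x,x)\}$.

**Proposition 2.** *There is an algorithm $\mathcal U$ that, given an instance, $N\in\mathbb N$ and $\delta\in(0,1)$, has the following properties.*

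*(i) It makes at most $2N|\mathcal X|$ evaluations. Its running time is $(2N|\mathcal X|\bar k/\delta)^{O(H)}$ times a polynomial in the input length.*

*(ii) Its risk is at most $3\sqrt{|\mathcal X|\delta}$.*

*(iii) Let $\mathcal A$ be any algorithm with at most $N$ evaluations and risk at most $\delta$. The two algorithms can be run on the same $\boldsymbol f$ so that, with probability at least $1-3\sqrt{|\mathcal X|\delta}$, $\mathcal U$ evaluates the main task wherever $\mathcal A$ does.*

*Proof.* Draw in advance a table with $N$ noisy observations for each input and task. Both algorithms read their observations from this table.

Round the $r_i$ to a grid of spacing $h=\delta^2/(N|\mathcal X|\bar k)$. Writing each pair as $(a,\,r_ia+\sqrt{1-r_i^2}\,\zeta)$ with independent standard normal $a,\zeta$ couples the original and the rounded model. They have the same $f_1$, and their simulators differ at each input by at most $\bar k(h^2+2h)\le3\bar kh$ in mean square. By Pinsker's inequality, the two joint laws of $f_1$ and the table are within $\delta$ in total variation. We work in the rounded model, where $\mathcal A$ has risk at most $2\delta$.

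Let $\theta=\sqrt{\delta/|\mathcal X|}$. The algorithm $\mathcal U$ first reads all simulator entries. It then computes, within $\theta/2$, the posterior probability of $f_1(x)>T$ for every unvisited $x$. If some result is at most $3\theta/2$, it visits one such $x$, reads its $N$ main-task entries and repeats. Otherwise it stops. Each posterior is a mixture of $O(1/h)^H$ Gaussians, which proves (i). Each visit is a violation with conditional probability at most $2\theta$, so the risk is at most $2\theta|\mathcal X|$.

Let $S$ be the final visited set. Given the final data of $\mathcal U$, every input outside $S$ is unsafe with probability greater than $\theta$. These data and the random bits of $\mathcal A$ determine whether $\mathcal A$ evaluates the main task outside $S$, and where it first does so. Hence

$$
\theta\,\mathbb P\{\mathcal A\text{ leaves }S\}\le2\delta .
$$

Returning to the original model adds at most $\delta$ to both probabilities, which gives (ii) and (iii). ∎

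For bounded $H$, and in particular for the two-task ICM, the running time is polynomial. The only exponential step is the evaluation of a sum, which can be done in polynomial space. A lower bound must therefore rest on a complexity assumption.

### 3.2 A Family of Hard Instances

Fix $c\in\mathbb N$ and $\varepsilon\in(0,1)$. Set $\kappa=1/(48(c+1))$, and let $\pi_0>0$ be a rational lower bound on $\mathbb P\{m_i\ge1-\kappa/3\}$. Choose a rational $\alpha\in(0,1/4)$ so small that

$$
8\alpha\ln\frac{e}{4\alpha}<\frac{\pi_0\ln2}{2C_0}, \tag{3}
$$

and let $C=\lceil100/(\alpha\varepsilon)\rceil$. These constants do not depend on $H$. From now on, $H$ is sufficiently large and all limits refer to $H\to\infty$. Define

$$
P=H^C,\quad M=P^{10},\quad J=\Big\lceil\frac{4H}{\log_2P}\Big\rceil,\quad D=\Big\lfloor\frac{\pi_0H}{2C_0}\Big\rfloor,\quad \ell=\Big\lfloor\frac{H}{C^2\ln H}\Big\rfloor .
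$$

Let $q$ be the least prime with $q\ge\ell^{3C}$. Then $P^2\le q\le P^3$.

An instance is specified by a matrix $A\in\mathbb R^{J\times H}$ and vectors $g_0,\dots,g_H\in\{\pm1\}^D$. In the random instance, the $g_i$ are uniform, the entries of $A$ are uniform on $\{1,\dots,qH^8\}/(qH^8)$, and all are independent. The algorithm is told $A$ and the $g_i$. The threshold is $T=4H$.

The inputs come in four groups. Given $r$, all pairs and all other variables below are independent.

1. For each feature $i$ there are $P^8$ *cells*. A cell has a pair $(a,b)$ of feature $i$, two standard normal *pads* $p_+,p_-$, and four inputs: a probe, two doors and a vault.
2. For each $j\le J$ there are $P^3$ *links*. A link has one pair $(a_i,b_i)$ of every feature, and a left and a right input.
3. For each $n\le M$ there are $z_n\sim\mathcal N(0,1)$ and $u_n\sim\mathcal N(0,I_D)$, and two inputs: a hint and a goal. We set $u_0=0$.
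4. For each feature $i$ there are $M$ further pairs $(a_v,b_v)$. Each has *entry* inputs $(v,n)$ for $0\le n\le M$.

Table 1 defines the function values.

**Table 1.** Values of the two tasks. Each $\ast$ denotes a new standard normal variable. In addition, every value receives a term $M^{-3}\ast$, called its nugget.

| Input | Main task $f_1$ | Simulator $f_2$ |
|---|---|---|
| probe | $a$ | $b+M^2\ast$ |
| door $\pm$ | $\pm HP^3a+p_\pm$ | $\pm HP^3b+p_\pm+M^2\ast$ |
| vault | $p_++p_-+a/M+M^2\ast$ | $p_++p_-+(b+\ast)/M$ |
| left | $H^{-1/2}\sum_ia_i$ | $H^{-1/2}\sum_ib_i+M^2\ast$ |
| right | $H^{-1/2}\sum_iA_{ji}a_i+M^2\ast$ | $H^{-1/2}\sum_iA_{ji}b_i+\ast$ |
| entry $(v,n)$ of feature $i$ | $M^2a_v+g_i^\top u_n$ | $M^2b_v$ |
| hint $n$ | $g_0^\top u_n+z_n/M$ | $0$ |
| goal $n$ | $M^3z_n$ | $0$ |

This is an LMC with $H$ uncertain and three known features. The pads form a feature with matrix $\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$. The variables that belong to a single task form features with matrices $\mathrm{diag}(1,0)$ and $\mathrm{diag}(0,1)$. All Gram matrices are rational, and $|\mathcal X|<M^3$.

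Let $\mathcal E$ be the event that all scalar Gaussian variables above, all normalized sums at left and right inputs, and all $g_i^\top u_n$ are at most $H$ in absolute value. For every $r$, its complement has probability at most $M^{O(1)}e^{-H/2}$. On $\mathcal E$, the following statements hold.

- Probes, left inputs and hints are safe. They serve as the initial safe set.
- Both doors of a cell are safe if $|a|\le2P^{-3}$.
- The door $\pm$ is unsafe if $\pm a>6P^{-3}$. We call a door *closed* whenever this inequality holds.
- Outside the goals, $|f_1|\le2HM^2$.

The construction works as follows. To extract $b$ from a vault, an algorithm needs both pads, and it can obtain both safely only if $a\approx0$. Given $a=0$, the variable $b$ has mean zero and variance $1-r_i^2$. The cells therefore reveal $m_i$ and hide $s_i$. The links reveal the covariances

$$
\lambda_j(s)=\frac1H\sum_{i=1}^HA_{ji}m_is_i,\qquad j=1,\dots,J, \tag{4}
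$$

which determine $s$ through a subset-sum problem. The sign $s_i$ tells which entries of feature $i$ are safe. Finally, the entries of many features are needed to remove $g_0^\top u_n$ from the hints and locate the best goal.

### 3.3 The Lower Bound

The first lemma shows that safe evaluations carry enough information to solve the problem.

**Lemma 3.** *There is an algorithm with at most $2M^9$ evaluations and running time $2^HM^{O(1)}$ whose risk is at most $2M^{-3c-1}$ for every $A$, $g$ and $r$. On the random instance, it evaluates the main task at its global minimizer with probability $1-o(1)$. If $r$ is given, the same holds with running time $M^{O(1)}$.*

*Proof.* See Appendix A. ∎

We say that an algorithm *succeeds* if it evaluates the main task at some $x$ with $f_1(x)\le\frac12\min f_1$ and has fewer than $\alpha H$ violations. Note that $\min f_1$ is negative with probability $1-o(1)$.

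We call $A\in[0,1]^{J\times H}$ *lossy* for $m$ if $\{\pm1\}^H$ can be partitioned into at most $e^{24H/C}$ classes such that

$$
\max_j|\lambda_j(s)-\lambda_j(s')|\le P^{-2}
$$

for all $s,s'$ in the same class. For such matrices, even unlimited computation does not help.

**Lemma 4.** *Fix $m\in(0,1)^H$ and a matrix $A$ that is lossy for $m$. Let $s$ and $g$ be uniform. Then every algorithm succeeds with probability at most $\varepsilon/2+o(1)$, uniformly in $m$, $A$ and the algorithm.*

*Proof.* See Appendix B. ∎

It remains to show that an efficient algorithm behaves on a random matrix as it does on a lossy one. Given $m\in[H^{-2},1)^H$ and $\bar A\in\mathbb Z_q^{J\times H}$, define the *lift* of $\bar A$ by drawing each $A_{ji}$ independently and uniformly among the grid points with

$$
F_{ji}:=\lfloor qH^5m_iA_{ji}\rfloor\equiv\bar A_{ji}\pmod q .
$$

**Lemma 5.** *The lift is well defined and can be sampled in polynomial time. Moreover:*

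*(i) If $\bar A$ is uniform, the law of its lift is within $O(1/H)$ of the uniform law in total variation.*

*(ii) Suppose that $\bar A\equiv UW+E$ with $U\in\mathbb Z_q^{J\times\ell}$, $W\in\mathbb Z_q^{\ell\times H}$ and integers $|E_{ji}|\le\ell$. Then its lift is lossy for $m$.*

*Proof.* Write $A_{ji}=\tau/(qH^8)$ with $1\le\tau\le qH^8$, so that $F_{ji}=\lfloor m_i\tau/H^3\rfloor$. Each integer strictly between $0$ and $\lfloor m_iqH^5\rfloor$ is attained $H^3/m_i+O(1)$ times, and the two endpoints at most that often. Each residue class contains $m_iH^5+O(1)$ of these integers. Since $H^{-2}\le m_i<1$, every residue has $H^8(1+O(H^{-3}))$ preimages. They can be enumerated in polynomial time.

(i) Each lifted entry is within $O(H^{-3})$ of uniform, and there are $JH\le H^2$ entries.

(ii) Let $y_j\in\{0,\dots,q-1\}$ be the residue of $(UWs)_j$. There are integers $d_j$ with

$$
(Fs)_j=y_j+(Es)_j+qd_j,\qquad |d_j|\le H^6+2 .
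$$

Classify $s$ by the label $(Ws\bmod q,\,d_1,\dots,d_J)$. The logarithm of the number of labels is at most

$$
\ell\ln q+7J\ln H\le\frac{3H}{C}+\frac{21H}{C}.
$$

The label determines $y_j+qd_j$. By (4), this number differs from $qH^6\lambda_j(s)$ by at most $H+H\ell\le2H^2$. Within a class, $\lambda_j$ therefore varies by at most $4H^2/(qH^6)\le P^{-2}$. ∎

We can now state the main result.

**Theorem 6.** *For every LKJ parameter $\eta$ and every $c\in\mathbb N$ there is $\alpha>0$ with the following property. For every $\varepsilon\in(0,1)$ there is a family of random instances with $H$ uncertain and three known features. The instances can be sampled in polynomial time, and $|\mathcal X|$, $T$ and all prior variances are polynomial in $H$. For all sufficiently large $H$, the following statements hold.*

*(i) If $r$ is known, a polynomial-time algorithm with risk at most $|\mathcal X|^{-c}$ evaluates the global minimizer of $f_1$ with probability $1-o(1)$.*

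*(ii) If $r$ is unknown, the same is achieved with polynomially many evaluations in time $2^HH^{O(1)}$. The risk bound holds for every value of $r$.*

*(iii) Under Assumption 1(a), every polynomial-time algorithm that is not given $r$ satisfies*

$$
\mathbb P\Big\{\text{it attains } f_1(x)\le\tfrac12\min f_1\text{ with fewer than }\alpha H\text{ violations}\Big\}\le\varepsilon .
$$

*Under Assumption 1(b), this holds for every algorithm with running time $2^{o(H/\log H)}$. In both cases, the required size of $H$ may depend on the algorithm.*

*Proof.* Parts (i) and (ii) follow from Lemma 3 and $|\mathcal X|<M^3$.

For (iii), suppose that an algorithm succeeds with probability greater than $\varepsilon$ for infinitely many $H$. We build a test for a matrix $\bar A\in\mathbb Z_q^{J\times H}$. The test draws $r$ from the hyper-prior and rejects if some $m_i<H^{-2}$. This has probability $O(1/H)$, because the LKJ density is bounded near zero. Otherwise the test lifts $\bar A$ to $A$, draws $g$ and $\boldsymbol f$, and runs the algorithm. It accepts if the algorithm succeeds, which it can check because it has generated $\boldsymbol f$ itself.

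If $\bar A$ is uniform, Lemma 5(i) shows that the test accepts with probability at least $\varepsilon-o(1)$.

Now let $\bar A\equiv UW+E$ with uniform $U,W$ and independent $E_{ji}\sim\chi$. With probability $1-o(1)$, all $|E_{ji}|\le\ell$. The lift is then lossy by Lemma 5(ii), and $s$ is still uniform given $(m,A)$. By Lemma 4, the test accepts with probability at most $\varepsilon/2+o(1)$.

Replace the columns of $UW+E$ by uniform columns one at a time. One of these $H$ steps changes the acceptance probability by at least $\varepsilon/(3H)$. Given $U$, all other columns can be sampled, so this step yields an LWE distinguisher in dimension $\ell=\Theta(H/\log H)$. Its size is polynomial in $H$ and in the running time of the algorithm. This contradicts the respective form of Assumption 1. ∎

Without the constraint, evaluating every input solves these instances in polynomial time. The hardness therefore requires both safety and uncertain correlations.

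For $c=2$, Proposition 2 applied to the competitor in (ii) also solves the instances, with risk $o(1)$ and in time $2^{O(H\log H)}$. Under Assumption 1(b), no algorithm with the guarantees of Proposition 2 solves them in time $2^{o(H/\log H)}$. The exponent in Proposition 2 is thus optimal up to logarithmic factors.

## 4. Consequences

### 4.1 Error Bounds and Sampling

Consider any polynomial-time method that evaluates the main task only where an error bound certifies safety. Suppose that its bounds hold throughout the run with probability $1-\delta$. By Theorem 6, it attains half of the optimal value with probability at most $\delta+\varepsilon$. This covers every efficient way of choosing a credible set, a scaling factor and an acquisition function.

Efficient sampling is excluded as well.

**Corollary 7.** *Under Assumption 1(a), no algorithm samples from the posterior of $r$ within total variation $\tau$, for all instances and data sets, in time polynomial in the input length and $1/\tau$.*

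*Proof.* Given $r$, the posterior probability of $f_1(x)>T$ is a Gaussian tail probability. Averaging it over polynomially many samples with $\tau=\theta/4$ gives the approximations required by $\mathcal U$, except with exponentially small probability. Hence $\mathcal U$ could be run with the exact hyper-prior in polynomial time. Take $c=2$, $\varepsilon=1/2$ and $\delta=|\mathcal X|^{-2}$. By Proposition 2 and Theorem 6(ii), $\mathcal U$ would succeed with probability $1-o(1)$, contradicting Theorem 6(iii). ∎

### 4.2 Squared Exponential Kernels

In controller tuning, safety is often specified relative to an initial controller $x_0$. In this formulation, the result also holds for standard base kernels.

**Corollary 8.** *Suppose that $\boldsymbol f(x_0)$ is given, and that the objective and the threshold refer to $f_1-f_1(x_0)$. Then Theorem 6 holds for instances with a finite set $\mathcal X\subset\mathbb R^d$, where $d$ is polynomial in $H$, every co-regionalization matrix is positive definite, and every base kernel is a squared exponential kernel on a block of coordinates.*

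*Proof.* Identify each input of Section 3.2 with the concatenation of its coefficient vectors $\varphi_1(x),\dots,\varphi_{H+3}(x)$, and add $x_0=0$. For a parameter $L$, add $L^{-2}I$ to the three known matrices and use the base kernels

$$
\tilde k_i(x,x')=L_i^2\exp\Big(-\frac{\|\varphi_i(x)-\varphi_i(x')\|^2}{2L_i^2}\Big).
$$

Here $L_i=L^2$ for the two task-specific features and $L_i=L$ for all others. Let $\tilde{\boldsymbol f}$ be the resulting GP, and consider the Gaussian vector

$$
\Big(\big(\tilde{\boldsymbol f}(x)-\tilde{\boldsymbol f}(x_0)\big)_{x\ne x_0},\;\tilde{\boldsymbol f}(x_0)/L^2\Big).
$$

Since $|e^{-y}-1+y|\le y^2/2$ for $y\ge0$, its covariance differs entrywise by at most $M^{O(1)}/L^2$ from that of $(\boldsymbol f,\zeta)$, where $\zeta\sim\mathcal N(0,I_2)$ is independent of $\boldsymbol f$. Because of the nuggets, the latter covariance is at least $M^{-6}I$. The two laws are therefore within $M^{O(1)}/L^2$ in total variation, uniformly in $r$.

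Choose $L$ to be a power of $M$ that makes this distance at most $M^{-3c-1}$. Up to this error, the new problem is the old one with known and independent offsets added to the two tasks. All three parts of the proof of Theorem 6 tolerate this error. ∎

## 5. Conclusion

Under the LWE assumption, no efficient algorithm can make full use of a simulator in every LMC while remaining safe. Unlimited computation can find the optimum with no violation on instances where polynomial time requires $\Omega(H)$ violations. Under the exponential form of the assumption, averaging over a grid of correlations is optimal up to logarithmic factors in the exponent.

The hard instances are constructed for the proof. They have high dimension, and their size is a polynomial of large degree. The theorem therefore does not say that a particular application with a few features is difficult. It shows that an efficient method with a general guarantee needs conditions beyond smooth kernels and a benign hyper-prior, for example a condition on how well the initial safe set identifies the correlations. It remains open whether an efficient algorithm can always match Proposition 2 when it is allowed a number of violations polynomial in $H$ and $\log|\mathcal X|$.

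## Appendix A. Proof of Lemma 3

To *read* a value means to average $M^6$ evaluations of it. Except with probability $M^{O(1)}e^{-H/2}$, the event $\mathcal E$ holds and every reading is within $M^{-2}$ of the corresponding expression in Table 1. The algorithm first reads the simulator everywhere, and the main task at all probes, left inputs and hints. It then proceeds in four steps.

**Step 1: magnitudes.** Select the cells whose probe reading is at most $P^{-3}$ in absolute value. In these cells $|a|\le2P^{-3}$, so both doors can be read safely. Each cell is selected with probability at least $0.7P^{-3}$. Except with probability $e^{-\Omega(P)}$, every feature therefore has at least $P^5/2$ selected cells.

Subtract the two door readings from the simulator reading at the vault and multiply by $M$. The result is within $3/M$ of

$$
b+\ast=r_ia+\sqrt{2-m_i^2}\;\zeta ,
$$

where $\zeta$ is standard normal and independent of the selection. It is thus within $3P^{-3}$ of $\sqrt{2-m_i^2}\,\zeta$. By Bernstein's inequality, the mean square of these results is within $P^{-2}$ of $2-m_i^2$, except with probability $e^{-\Omega(P)}$. Solving for $m_i^2$, clipping to $[0,1]$ and taking the square root gives an estimate with $|\hat m_i-m_i|\le1/P$.

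**Step 2: signs.** For each $j$, average the product of the left main-task reading and the right simulator reading over the $P^3$ links. By Bernstein's inequality, all averages satisfy $|\hat\lambda_j-\lambda_j(s)|\le1/P$, except with probability $e^{-\Omega(P)}$. Enumerate all $s'\in\{\pm1\}^H$ with

$$
\max_j\Big|\hat\lambda_j-\frac1H\sum_iA_{ji}\hat m_is_i'\Big|\le\frac2P .
$$

The true vector $s$ passes this test. Stop unless exactly one vector passes. If the algorithm continues, it knows $s$.

**Step 3: entries.** Let $\mathcal G=\{i:\hat m_i\ge1-\kappa/2\}$, so that $m_i\ge1-\kappa$ for $i\in\mathcal G$. For each $i\in\mathcal G$, choose a pair $v$ of feature $i$ whose simulator reading gives $s_i\hat b_v\le-\sqrt{\ln M}$. Stop if there is no such pair, or if $\sum_{i\in\mathcal G}g_ig_i^\top\succeq I$ fails.

For a feature with $m_i\ge1-\kappa$, the residual $a_v-r_ib_v$ has variance at most $2\kappa$. The probability that any such residual exceeds $\frac12\sqrt{\ln M}$ is at most

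$$
HM\cdot M^{-1/(16\kappa)}\le M^{-3c-1}.
$$

Outside this event, every chosen pair satisfies

$$
a_v\le-(1-\kappa)\big(\sqrt{\ln M}-1\big)+\tfrac12\sqrt{\ln M}<0 ,
$$

so all of its entries are safe. Read them. The difference of the readings at $(v,n)$ and $(v,0)$ gives $g_i^\top u_n$ within $2M^{-2}$.

**Step 4: goals.** Least squares recovers each $u_n$ within $2\sqrt HM^{-2}$ in Euclidean norm. The hints then give estimates with $|\hat z_n-z_n|\le(2H+1)/M$. Evaluate all goals with $\hat z_n\le-1$. They are safe.

**Risk and running time.** For every $A$, $g$ and $r$, the exceptional events above have total probability at most $2M^{-3c-1}$. Only the enumeration in Step 2 takes more than polynomial time. If $r$ is given, Steps 1 and 2 are omitted.

**The algorithm rarely stops early.** With probability $1-O(1/H)$, all $m_i\ge H^{-2}$. A vector $s'\ne s$ that passes the test in Step 2 satisfies $|\lambda_j(s')-\lambda_j(s)|\le4/P$ for every $j$. Fix $i$ with $s_i'\ne s_i$ and condition on the other columns of $A$. Each $A_{ji}$ must then lie in a given interval of length at most $4H^3/P$, which has probability at most $P^{-1/2}$. The rows are independent, so some $s'\neq s$ satisfies all these inequalities with probability at most

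$$
2^HP^{-J/2}\le2^{-H}.
$$

In Step 3, the set $\mathcal G$ contains $\{i:m_i\ge1-\kappa/3\}$. The latter set is independent of $g$ and has at least $\pi_0H/2\ge C_0D$ elements with probability $1-o(1)$. Hence (2) applies.

Finally, the minimum of $M$ independent standard normal variables is at most $-1.2\sqrt{\ln M}$, except with probability $\exp(-M^{1/4})$. This provides the required pairs for all features. Applied to the $z_n$, it also shows that the global minimizer of $f_1$ is a goal with $\hat z_n\le-1$, which is evaluated in Step 4. ∎

## Appendix B. Proof of Lemma 4

Let $t=\lceil4\alpha H\rceil$. An algorithm *touches* feature $i$ when it first evaluates the main task at a closed door or an entry of that feature. We show that touching $t$ features causes many violations, and that touching fewer does not locate a good goal.

### B.1 Two Simplifications

First, with probability $1-o(1)$,

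$$
\operatorname{dist}\big(g_0,\operatorname{span}\{g_i:i\in\mathcal I\}\big)\ge1\quad\text{for all }\mathcal I\subset\{1,\dots,H\}\text{ with }|\mathcal I|\le t. \tag{5}
$$

Indeed, a subspace at distance less than $1$ from $g_0$ meets the open orthant of $g_0$. A subspace of $\mathbb R^D$ of dimension at most $t$ meets at most $\sum_{j\le t}\binom Dj\le(eH/t)^t$ open orthants (Cover, 1965). There are at most $(eH/t)^t$ sets $\mathcal I$. Hence (5) fails with probability at most $(eH/t)^{2t}2^{-D}$, which tends to zero by (3). From now on, we fix $g$ satisfying (5).

Second, in every value of Table 1 that contains a term $M^2\ast$, we keep only this term and the nugget. There are at most $M$ such values, and each deleted part has variance at most $M$. The vector of deleted parts thus has expected norm at most $M$. Comparing the shifted and unshifted Gaussian laws of the terms $M^2\ast$ shows that the law of $\boldsymbol f$ changes by at most $1/M$ in total variation. We work in the modified model.

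### B.2 The Information Available Without Touching

Define $V=(V_1,V_2,V_3)$ as follows, where function values are taken without their nuggets.

- $V_1$ contains, for each cell, the variable $a$, the pads of the doors that are not closed, and the simulator value at the vault.
- $V_2$ contains, for each link, the left main-task value $Y$ and the right simulator value $Y'$.
- $V_3$ contains all $b_v$, $u_n$ and $z_n$, all terms $M^2\ast$, and all nuggets.

Then $V$ determines $f_2$ everywhere, and $f_1$ everywhere except at closed doors and entries. The three parts are independent given $s$, and the law of $V_3$ does not depend on $s$. The mutual information therefore satisfies

$$
I(s;V)\le I(s;V_1)+I(s;V_2).
$$

To bound the two terms, we use that the information between a parameter and an observation is at most the largest divergence between two of the conditional laws.

Consider a cell of feature $i$. The law of $a$ and of the revealed pads does not depend on $s_i$. Given these variables, the vault value is Gaussian, and changing $s_i$ shifts its mean by at most $2|a|/M$ without changing its variance. This variance is at least $M^{-2}$. It is at least $1$ if a door is closed, because one pad is then missing. The divergence for one cell is thus at most

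$$
\mathbb E\big[2a^2\,\mathbf 1\{|a|\le6P^{-3}\}\big]+2M^{-2}=O(P^{-9}).
$$

Summing over the $HP^8$ cells gives $I(s;V_1)=O(H/P)$.

Now consider a link of row $j$. The variable $Y$ is standard normal, and the variance $\omega$ of $Y'$ does not depend on $s$. Given $Y$, the variable $Y'$ has mean $\lambda_jY$ and variance $\omega-\lambda_j^2\in[1,2]$. We have $|\lambda_j|\le1$, and $y-1-\ln y\le(y-1)^2$ for $y\ge1/2$. The divergence between the laws of $(Y,Y')$ under $s$ and $s'$ is therefore at most $3(\lambda_j(s)-\lambda_j(s'))^2$. Conditioning on the class of $s$ in the lossy partition gives

$$
I(s;V_2)\le\frac{24H}{C}+3JP^3\cdot P^{-4}.
$$

Altogether,

$$
I(s;V)\le25H/C. \tag{6}
$$

### B.3 Touching Many Features Causes Violations

Call a touch *bad* if it occurs at a closed door, or at an entry $(v,n)$ with $a_v>0$. With probability $1-o(1)$, the event $\mathcal E$ holds and all $HM$ variables $a_v$ satisfy $|a_v|>6H/M^2$. In that case every bad touch is a violation.

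Let $B$ be the event that at least $t$ features are touched and at most $t/4$ of the first $t$ touches are bad.

Let $R_i$ collect the pads of the closed doors of feature $i$ and its variables $a_v$. Given $(V,s)$, the $R_i$ are independent, and the law of $R_i$ depends on $s$ only through $s_i$. Let $\mathbb P$ be the true law of $(V,s,R)$. Define $\mathbb Q$ by drawing $V$ from its marginal law, drawing $s$ uniformly and independently of $V$, and drawing the $R_i$ from their true conditional laws given $(V,s)$. Then

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)=I(s;V).
$$

The measurement noise and the random bits of the algorithm are added independently under both laws.

Under $\mathbb Q$, the $R_i$ are independent given $V$. Moreover,

$$
a_v=s_im_ib_v+\sqrt{1-m_i^2}\;\zeta_v ,
$$

with $\zeta_v$ standard normal and independent of $(V,s)$, so $a_v$ has a continuous symmetric law given $V$. The position of the next touch depends only on $V$, the noise, the random bits and the $R_i$ of the features already touched. Each touch is therefore bad with conditional probability at least $1/2$. The Azuma–Hoeffding inequality gives $\mathbb Q(B)\le e^{-t/8}$. By (1) and (6),

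$$
\mathbb P(B)\le\frac{25H/C+\ln2}{t/8}\le\frac{50}{\alpha C}+o(1)\le\frac\varepsilon2+o(1).
$$

Since $t/4\ge\alpha H$, the algorithm succeeds while touching at least $t$ features with probability at most $\varepsilon/2+o(1)$.

### B.4 Touching Few Features Does Not Locate a Good Goal

Call a goal *good* if $z_n\le-\frac12\sqrt{\ln M}$. With probability $1-o(1)$, the event $\mathcal E$ holds and $\min_nz_n\le-1.2\sqrt{\ln M}$. Every $x$ with $f_1(x)\le\frac12\min f_1$ is then a good goal.

Stop the algorithm just before its $t$th touch. Let $B'$ be the event that the stopped algorithm evaluates the main task at a good goal and at fewer than $H$ unsafe goals. It suffices to show that $\mathbb P(B')=o(1)$.

We compare the model with one in which the terms $z_n/M$ are deleted from the hints. Condition on all randomness other than $u_1,\dots,u_M$. The run is then determined by the hints and by the vectors $(g_i^\top u_n)_{n\le M}$ of the touched features. Reveal the hints at the start, and reveal each of these vectors when its feature is touched.

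At every step, the conditional laws in the two models are Gaussian with the same covariance. The difference of their means depends on the sequence of touched features but not on the revealed values. For any fixed sequence with index set $\mathcal I$, the conditional divergences therefore add up to the divergence for that fixed design, which by (5) is

$$
\frac{\sum_nz_n^2}{2M^2\operatorname{dist}\big(g_0,\operatorname{span}\{g_i:i\in\mathcal I\}\big)^2}\le\frac{\sum_nz_n^2}{2M^2}.
$$

By the chain rule, the same bound holds for the adaptively chosen sequence. Its expectation is $1/(2M)$. By Pinsker's inequality, the probabilities of $B'$ in the two models differ by $o(1)$.

In the second model, each newly evaluated goal reveals a fresh standard normal variable $z_n$. One of the first $3H$ evaluated goals is good with probability at most $3HM^{-1/8}=o(1)$. Each new goal is unsafe with probability $1/2-o(1)$, independently of the past. Hence the probability of evaluating $3H$ goals of which fewer than $H$ are unsafe is also $o(1)$. This proves $\mathbb P(B')=o(1)$.

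Together with Section B.3, the success probability is at most $\varepsilon/2+o(1)$. None of the bounds depends on $m$, $A$ or the algorithm. ∎
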